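# Limits of Mode-wise Identifiability for Kronecker-structured Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far guarantees for $\ell_1$-based learning of a Kronecker-structured dictionary can rest on conditions on its $K$ coordinate dictionaries alone. Coefficient tensors are separably sparse, with $t$ active atoms per mode. Let $\Gamma$ be the least value of $\|h\|_1^2/\|h\|_2^2$ on the null space of a coordinate dictionary. We show that $\ell_1$ minimization recovers every coefficient tensor when $\Gamma\gtrsim t^{2-1/K}$ in each mode, and that this exponent is optimal for every $K$. For $K=2$, the critical restricted isometry constant is $t^{-1/4}$, up to a logarithmic factor. We deduce that local identifiability is not preserved by Kronecker products, even for factors with arbitrarily small restricted isometry constants. Under mode-wise coherence conditions, identifiability does hold for every $K$, with a regularization parameter that decays exponentially in $K$. A final example shows that exponential decay is unavoidable.

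## I. Introduction

Data with $K$ modes are often represented in a *Kronecker-structured* (KS) dictionary $D=D_1\otimes\dots\otimes D_K$, where the *coordinate dictionary* $D_k\in\mathbb R^{m_k\times p_k}$ acts on mode $k$. Shakeri, Sarwate and Bajwa [1] analyzed dictionary learning (DL) in this model. They showed that the $\ell_1$-regularized objective has a local minimum near the generating coordinate dictionaries.

Their guarantee has two costs. First, it requires small cumulative coherence, which limits the sparsity in mode $k$ to order $\sqrt{m_k}$ when $p_k\ge2m_k$. Second, its hypotheses become exponentially more demanding as $K$ grows.

Both costs look like artifacts of the proof. For vectors, the restricted isometry property (RIP) permits nearly linear sparsity, and the first half of the argument in [1] uses RIP rather than coherence. One may therefore hope that a KS dictionary is identifiable whenever its factors are. We show that this is false, and we determine what can be proved instead.

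### A. Our Contributions

1. **A sharp law for exact recovery.** Sparse coding by $\ell_1$ minimization is exact when every factor has $\Gamma\gtrsim t^{2-1/K}$, and it can fail at the same order of $\Gamma$ (Theorem 1). For $K=2$, it can fail with RIP constants $O(t^{-1/4}\sqrt{\log t})$ (Theorem 2).
2. **Identifiability for every order.** Conditions on the individual factors suffice for local identifiability at every $K$ (Theorem 3).
3. **Two obstructions.** The coherence condition in that theorem cannot be replaced by a small RIP constant (Theorem 4). Its regularization parameter cannot decay subexponentially in $K$ (Theorem 5).

### B. Relationship to Prior Work

The analysis in [1] extends that of Gribonval, Jenatton and Bach [2], who left the replacement of coherence by RIP for future work. Minimax lower bounds for KS-DL appear in [3], and local identifiability for sums of KS dictionaries in [4]. Neither work gives an obstruction to identifiability in the infinite-sample limit.

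For a known KS dictionary, coherence and RIP constants were related to those of the factors in [5], [6]. Caiafa and Cichocki [7] gave coherence guarantees for greedy recovery of separably sparse tensors. Tropp's exact recovery condition [8] passes directly to product supports and gives sparsity of order $\sqrt{m_k}$ per mode.

Small RIP constants of the factors suffice for hierarchical thresholding [9], [10] and for decoding one mode at a time [11]. Our results concern the *joint* $\ell_1$ program, which is the one inside the KS-DL objective. For that program, we know of no earlier factor-wise guarantee beyond the square-root scale, and no earlier counterexample under factor-wise RIP.

We borrow several ideas. The quantity $\Gamma$ expresses the width property of Kashin and Temlyakov [12]. Our lower bound uses Kashin's orthogonal splitting [13]. Its diagonal tensor is a real analogue of the identity-matrix obstruction to product expansion for a code and its dual [14]. Lemma 1(ii) is the Hilbert-space extension argument familiar from the theory of 2-summing operators. Lemma 5 follows computations in [2].

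### C. Notational Convention and Preliminaries

A *dictionary* is a matrix with unit-norm columns $d_i$, and $D_J$ is its restriction to the columns in $J$. Tensors are identified with their vectorizations, and $\|\cdot\|_1$ is entrywise. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{q\to q}$ is the $\ell_q$ operator norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

We write $\delta_t(D)$ for the RIP constant of order $t$, and define
$$\mu_t(D)=\max_{|J|\le t,\ i\notin J}\|D_J^\top d_i\|_1,\qquad \Gamma(D)=\min_{0\ne h\in\ker D}\frac{\|h\|_1^2}{\|h\|_2^2},$$
with $\Gamma(D)=\infty$ if the kernel is trivial. For $y$ in the range of $D$, let
$$\|y\|_D=\min\{\|z\|_1:Dz=y\}=\max\{\langle u,y\rangle:\|D^\top u\|_\infty\le1\}.$$
Taking products of primal solutions and of dual solutions gives
$$\|y\otimes y'\|_{D\otimes D'}=\|y\|_D\,\|y'\|_{D'}.\tag{1}$$

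We say that $D$ *recovers* $x$ if $x$ is the unique minimizer defining $\|Dx\|_D$. If $\Gamma(D)>4t$, then $D$ recovers all $t$-sparse vectors [12]. If $\delta=\delta_{2t}(D)<1$, then every $h\in\ker D$ and $|J|=t$ satisfy [15]
$$\|h_J\|_2\le\frac{\sqrt2\,\delta}{1-\delta}\cdot\frac{\|h_{J^c}\|_1}{\sqrt t}.\tag{2}$$
Finally, $\ker\bigotimes_kD_k$ consists of the sums $\sum_kh^{(k)}$ in which all mode-$k$ fibers of $h^{(k)}$ lie in $\ker D_k$.

Section II describes the model, Section III treats exact recovery, and Section IV treats identifiability. The lemmas are proved in the appendices.

## II. System Model

We use the model of [1]. An observation is
$$y=D^0x+w,\qquad D^0=\bigotimes_{k\in[K]}D^0_k.$$
A tensor is *separably sparse* if its support lies in a block $J=J_1\times\dots\times J_K$ with $|J_k|=s_k$. We put $s=\prod_ks_k$ and $\sigma=\operatorname{sign}(x)$.

A law of $(x,w)$ is *admissible* if the following hold.

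- The support of $x$ is $J$, where the $J_k$ are independent uniformly random subsets of $[p_k]$ of size $s_k$.
- Given $J$, the matrices $x_Jx_J^\top$, $x_J\sigma_J^\top$ and $\sigma_J\sigma_J^\top$ have means $a'I$, $aI$ and $I$, for constants $a,a'>0$.
- Given $J$, the noise is white and $\mathbb E[wx^\top\mid J]=\mathbb E[w\sigma^\top\mid J]=0$.
- Both $x$ and $w$ are bounded, and the nonzero entries of $x$ are bounded away from zero.

For $D=\bigotimes_kD_k$ and $\lambda>0$, the objective is
$$f_y(D)=\min_z\ \tfrac12\|y-Dz\|_2^2+\lambda\|z\|_1,\qquad f_{\mathbb P}(D)=\mathbb E f_y(D).$$
Local minima are taken over tuples of dictionaries $(D_1,\dots,D_K)$. We call $D^0$ *locally identifiable* under a noiseless law if $f_{\mathbb P}$ has local minima converging to $(D_1^0,\dots,D^0_K)$ as $\lambda\to0$.

Let $\hat z$ denote any minimizer in $f_y(D)$. We use the standard facts
$$\|D^\top(y-D\hat z)\|_\infty\le\lambda,\qquad \|\hat z\|_1\le\|y\|_D,\qquad \hat z=0\ \text{ if }\ \|D^\top y\|_\infty\le\lambda,\tag{3}$$
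and weak duality:
$$f_y(D)\ge\lambda\langle u,y\rangle-\tfrac{\lambda^2}2\|u\|_2^2\quad\text{whenever }\|D^\top u\|_\infty\le1.\tag{4}$$

## III. Exact Recovery Results

In this section all modes have sparsity $s_k=t$, and $D=\bigotimes_kD_k$.

**Theorem 1.** *Let $K\ge2$ and $t\ge2$.*

*(a) Suppose that each $D_k$ satisfies*
$$\Gamma(D_k)\ge144\,t^{2-1/K}\qquad\text{or}\qquad\delta_{2t}(D_k)\le\tfrac1{10}\,t^{-(K-1)/(2K)}.$$
*Then $D$ recovers every separably sparse tensor.*

*(b) There are dictionaries $D_1,\dots,D_K$ of full row rank with $\Gamma(D_k)\ge cK^{-2}t^{2-1/K}$, and a separably sparse $x\neq0$, such that $\|Dx\|_D\le\frac12\|x\|_1$.*

**Theorem 2.** *Let $t\ge64$ be a power of two and $m=\lfloor t^{3/2}/4\rfloor$. There are $m\times2m$ dictionaries $D_1,D_2$, each a union of two orthonormal bases, with*
$$\delta_{2t}(D_k)\le Ct^{-1/4}\sqrt{\log t},$$
*and a separably sparse $x\ne0$ such that $\|Dx\|_D\le\frac12\|x\|_1$.*

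### A. Discussion

Dictionaries with independent entries $\pm m_k^{-1/2}$ have $\delta_{2t}\lesssim\sqrt{t\log p_k/m_k}$ with high probability [16]. For them, Theorem 1(a) gives recovery of all separably sparse tensors when
$$t\lesssim(m_k/\log p_k)^{K/(2K-1)}.$$
This passes the square-root scale for every fixed $K$. Part (b) shows that no better exponent follows from $\Gamma$ alone, and that the square-root scale returns as $K\to\infty$.

*Table I. Thresholds for exact recovery, omitting constants and logarithms.*

| Order $K$ | 1 (classical) | 2 | 3 | $K\to\infty$ |
|---|---|---|---|---|
| Critical $\Gamma$ | $t$ | $t^{3/2}$ | $t^{5/3}$ | $t^2$ |
| Guaranteed sparsity per mode when $\Gamma\asymp m_k$ | $m_k$ | $m_k^{2/3}$ | $m_k^{3/5}$ | $m_k^{1/2}$ |

For $K=2$, the two theorems determine the critical RIP constant up to a factor $\sqrt{\log t}$. For $K\ge3$, the examples in part (b) are not claimed to satisfy RIP. Appending identity factors to Theorem 2 places the critical RIP exponent between $1/4$ and $(K-1)/(2K)$.

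### B. Proof Outline

On the kernel of a factor, the entries outside a support determine the entries inside it. For part (a), we extend this linear map in two ways and compare the extensions. One extension is fixed, and the other is adapted to the tensor at hand.

**Lemma 1.** *Let $Z\subseteq\mathbb R^n$ be a subspace, and let $T:Z\to\mathbb R^t$ be linear with $\|Tz\|_2\le\nu\|z\|_1$. Call a $t\times n$ matrix an extension if it agrees with $T$ on $Z$.*

*(i) Some extension $M$ has all entries bounded by $\nu$ in magnitude.*

*(ii) For any weights $\omega_i\ge0$, some extension $M'$ has columns satisfying*
$$\sum_i\omega_im'_im_i'^\top\preceq\nu^2\Big(\sum_i\omega_i\Big)I.$$

**Lemma 2.** *For $k\in[r]$, let $Z_k,T_k,M_k$ be as in Lemma 1(i), with common $t$ and $\nu$. Let $g=\sum_kg^{(k)}$, where all mode-$k$ fibers of $g^{(k)}$ lie in $Z_k$. Then*
$$\Big\|\Big(\bigotimes_kM_k\Big)g\Big\|_1\le t^{-1/2}(2\nu t)^r\|g\|_1.$$

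The trivial bound is $(\nu t)^r\|g\|_1$. The gain of one factor $t^{-1/2}$, shared among $K$ modes, produces the exponent $2-1/K$.

For part (b), we first construct the kernels and then realize them by dictionaries.

**Lemma 3.** *Let $\mathcal N\subsetneq\mathbb R^n$ be a subspace and let $L_1,\dots,L_n\ge2$ be integers. Let $S$ replace each coordinate $h_i$ by $L_i$ copies of $h_i/L_i$. Then $S\mathcal N$ is the kernel of a dictionary of full row rank.*

**Lemma 4.** *There is an absolute constant $\kappa\in(0,1)$ such that the following hold for all $\ell\ge1$ and $K\ge2$.*

*(i) Give $\Omega=[3\ell]$ the uniform probability measure. There is an orthogonal decomposition $L_2(\Omega)=W\oplus V\oplus V'$ into $\ell$-dimensional spaces such that, for every $r\ge1$,*
$$\|g\|_{L_1}\ge\kappa^r\|g\|_{L_2}\quad\text{on }(W\oplus V)^{\otimes r}\text{ and on }(W\oplus V')^{\otimes r}.$$

*(ii) Put $\theta=\ell^{-(K-1)/(2K)}$. There is an $\ell\times\ell^{K-1}$ sign matrix $\Sigma$ such that, for all $b$,*
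$$\|\Sigma b\|_2\le CK\sqrt\ell\,(\|b\|_2+\theta\|b\|_1).$$

*Proof of Theorem 1(a).* Fix the block $J$ and put $\nu=\frac16t^{-1+1/(2K)}$. Either hypothesis gives
$$\|h_{J_k}\|_2\le\nu\|h_{J_k^c}\|_1\qquad(h\in\ker D_k).$$
Under RIP this follows from (2). Under the first hypothesis, $\|h_{J_k}\|_1\le\sqrt{t/\Gamma}\,\|h\|_1\le\frac12\|h\|_1$, and hence $\|h\|_2\le2\Gamma^{-1/2}\|h_{J_k^c}\|_1$.

Thus $T_kh_{J_k^c}=-h_{J_k}$ defines a map as in Lemma 1 on $Z_k=\{h_{J_k^c}:h\in\ker D_k\}$. Let $M_k$ be its extension from Lemma 1(i). Let $R_k$ and $C_k$ restrict a vector to $J_k$ and to $J_k^c$. Then $L_k=R_k+M_kC_k$ vanishes on $\ker D_k$.

Take $h\in\ker D$. For $S\subseteq[K]$, obtain $g_S$ from $h$ by applying $C_k$ in the modes $k\in S$ and $L_k$ in the other modes. Expanding $R_k=L_k-M_kC_k$ gives
$$h_J=\sum_{S\subseteq[K]}(-1)^{|S|}M_Sg_S,$$
where $M_S$ applies $M_k$ in the modes $k\in S$.

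By the description of $\ker D$, we have $g_\emptyset=0$. For $S\ne\emptyset$, each slice of $g_S$ obtained by fixing the indices outside $S$ satisfies the hypothesis of Lemma 2.

Let $h^U$ consist of the entries of $h$ whose $k$th index lies outside $J_k$ exactly when $k\in U$. Columns of $M_k$ have $\ell_1$ norm at most $\nu t$, so
$$\|g_S\|_1\le\sum_{U\supseteq S}(\nu t)^{|U|-|S|}\|h^U\|_1.$$
Lemma 2 and the binomial theorem now yield
$$\|h_J\|_1\le t^{-1/2}\sum_{U\ne\emptyset}(3\nu t)^{|U|}\|h^U\|_1\le\tfrac12\|h_{J^c}\|_1,$$
because $3\nu t=\frac12t^{1/(2K)}$. Therefore $\|x+h\|_1>\|x\|_1$ whenever $x$ is supported in $J$ and $h\ne0$. ∎

*Proof of Theorem 1(b).* Put $\ell=\lfloor t/2\rfloor$ and use Lemma 4. Let $w_1,\dots,w_\ell$ be an orthonormal basis of $W$, and let $Pf=(\langle f,w_i\rangle)_{i\le\ell}$. Define
$$\beta=\kappa^{K-1}\theta,\qquad\alpha=4^{1/(K-1)}\kappa^{-1}\theta/\sqrt\ell,\qquad\text{so that}\quad\beta(\alpha\ell)^{K-1}=4.$$

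We identify each finite $L_1$ space with an $\ell_1$ space by dividing functions by the number of points. Define the subspaces
$$\mathcal N_1=\big\{(-\beta\Sigma b/\ell,\ \beta b/4,\ g):\ g\in(W\oplus V)^{\otimes(K-1)},\ b=P^{\otimes(K-1)}g\big\},$$
$$\mathcal N_k=\big\{(-\alpha Pf,\ f):\ f\in W\oplus V'\big\}\qquad(2\le k\le K).$$
Write $\equiv$ for equality modulo sums of tensors whose mode-$k$ fibers lie in $\mathcal N_k$ for some $k$.

*A cheaper representation.* Extend $(w_i)$ by orthonormal bases of $V$ and $V'$. Let $\chi=\chi_2\otimes\dots\otimes\chi_K$ run over the resulting product basis of $L_2(\Omega^{K-1})$, and set
$$\Delta=\sum_\chi(0,0,\chi)\otimes(0,\chi_2)\otimes\dots\otimes(0,\chi_K).$$
Since $\sum_\chi\chi(\omega)\chi(\omega')=|\Omega|^{K-1}\mathbf 1[\omega=\omega']$, we have $\|\Delta\|_1=1$.

If some $\chi_k$ lies in $V'$, the $k$th factor of that term lies in $\mathcal N_k$. If none lies in $V'$ but some lies in $V$, the first factor lies in $\mathcal N_1$. Only the terms with every $\chi_k$ in $W$ remain. Indexing them by $j=(j_2,\dots,j_K)$ and writing $E_j=\bigotimes_{k\ge2}(e_{j_k},0)$, we obtain
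$$\Delta\equiv\beta\alpha^{K-1}\sum_j(\Sigma e_j/\ell,\ -e_j/4,\ 0)\otimes E_j.$$
Rearranging gives
$$\bar x:=\sum_j(\Sigma e_j,0,0)\otimes E_j\ \equiv\ \frac\ell4\sum_j(0,e_j,0)\otimes E_j+\frac{\ell^K}4\Delta=:\bar z.$$
Here $\|\bar x\|_1=\ell^K$ and $\|\bar z\|_1\le\ell^K/2$.

*The kernels are spread out.* For $h\in\mathcal N_k$ with $k\ge2$, the first block has Euclidean norm at most $\alpha\kappa^{-1}\|h\|_1$. For $h\in\mathcal N_1$, Lemma 4(i) gives $\beta\|b\|_2\le\theta\|g\|_{L_1}$. By Lemma 4(ii), its first block has norm at most
$$CK\ell^{-1/2}\theta\,(\|g\|_{L_1}+\beta\|b\|_1).$$
In both cases the first block has norm at most $CKt^{-1+1/(2K)}\|h\|_1$.

Now apply Lemma 3. Split each coordinate of the first block into two or three parts, making $t$ in total. Split every other coordinate into $t^2$ parts. Splitting preserves $\ell_1$ norms and does not increase Euclidean norms. The other blocks then have Euclidean norm at most $\|h\|_1/t$, which proves the bound on $\Gamma$.

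The split versions $x,z$ of $\bar x,\bar z$ satisfy $Dx=Dz$ and $\|z\|_1\le\frac12\|x\|_1$, and $x$ is separably sparse. ∎

*Proof of Theorem 2.* Let $Q$ be an orthogonal $t\times t$ matrix with entries $\pm t^{-1/2}$, and let $F=\operatorname{diag}(Q,I_{m-t})$. For an orthogonal $m\times m$ matrix $O$, set
$$D_1=[I,\ O],\qquad D_2=[F,\ O].$$
Then
$$D_1\operatorname{diag}(Q,\ I_{m-t},\ -I_m)\,D_2^\top=FF^\top-OO^\top=0.$$
The block $Q$ of this kernel element has $\ell_1$ norm $t^{3/2}$. Its other entries have total magnitude $2m-t\le t^{3/2}/2$. We take $x$ to be the block $Q$.

The two RIP constants are bounded by the largest spectral norm of a $2t\times2t$ submatrix of $O$ or $F^\top O$. Choose $O$ from Haar measure, so that $F^\top O$ is also Haar distributed. For fixed unit vectors $u,v$,
$$\mathbb P(|u^\top Ov|>\tau)\le2e^{-m\tau^2/2}.$$
A union bound over supports and $1/4$-nets involves at most $2(9m)^{4t}$ such events. So for some $O$, all these submatrices have norm at most $C\sqrt{t\log m/m}$. ∎

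## IV. Asymptotic Identifiability Results

Put $A_k=\|D_k^{0\top}D_k^0-I\|_F$ and $B_k=\|D_k^0\|_2+1$. Consider the mode-wise conditions
$$\text{(C1)}\ \ \mu_{s_k}(D^0_k)\le\frac14,\qquad\text{(C2)}\ \ s_k\le\frac{p_k}{8B_k^2},\qquad\text{(C3)}\ \ \frac{s_k}{p_k}A_kB_k\le\frac1{20\sqrt{s_k}}.$$
The first two are assumed in [1]. The third follows from the hypotheses of [1] when $K=1$ and the nonzero coefficients have equal magnitude. Define
$$\mathsf h_k=\frac1{s_k}\,\mathbb E\operatorname{tr}\big(D^{0\top}_{k,J_k}D^0_{k,J_k}\big)^{-1}\ge1,\qquad\mathsf H=\prod_k\mathsf h_k.$$

**Theorem 3.** *Let $K\ge1$. Suppose that every factor satisfies (C1)–(C3) and that the law is admissible. If*
$$r:=\frac{6K\mathsf H\lambda}a+\frac{3\,\mathbb E\|w\|_2^2}{\lambda as}\le\min_k\frac1{30p_ks_k},$$
*then $f_{\mathbb P}$ has a local minimum satisfying*
$$\sum_k\frac{\|\hat D_k-D_k^0\|_F}{p_k\sqrt{s_k}}<r.$$

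In the next two theorems, $D_1^0=I_{100}$ and $s_1=2$. The laws are noiseless and admissible, with nonzero coefficients $\pm1$. We write
$$\mathcal B(\varepsilon)=\big\{(D_k):\ \|D_1-I\|_F\le0.15,\ \ \|D_k-D_k^0\|_F\le\varepsilon\text{ for }k\ge2\big\}.$$

**Theorem 4.** *For every $\xi\in(0,1/4)$, there are an order $K$, coordinate dictionaries, sparsity levels, a law, and $\varepsilon_0,\lambda_0>0$ with the following properties.*

*(i) Every factor satisfies (C2), (C3) and $\delta_{2s_k}(D_k^0)\le\min\{\xi,\ s_k^{-1/4+\xi}\}$.*

*(ii) Every factor, taken alone, is locally identifiable under every noiseless admissible law with sparsity $s_k$.*

*(iii) For every $\lambda\in(0,\lambda_0]$, the function $f_{\mathbb P}$ has no local minimum in $\mathcal B(\varepsilon_0)$.*

*There are also examples satisfying (i) and (iii) with the RIP bound replaced by $\Gamma(D_k^0)\ge s_k^{2-\xi}$.*

**Theorem 5.** *Fix $0<\mu\le1/200$ and $0<\gamma<1/2$. For $k\ge2$, let $s_k=2$ and $D_k^0=\Phi$, where $\Phi$ is a $100\times100$ dictionary whose distinct columns all have inner product $\mu$. Then (C1)–(C3) hold and $\mathsf H=(1-\mu^2)^{-(K-1)}$.*

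*Moreover, there is $\varepsilon_0>0$ such that, for every sufficiently large $K$, some law has the following property. For every $\lambda\in[\mathsf H^{-\gamma},1]$, the function $f_{\mathbb P}$ has no local minimum in $\mathcal B(\varepsilon_0)$.*

### A. Discussion

Theorem 1 of [1] also assumes $\mu_s(D^0)<1/2$ and a version of (C3) containing the factor $K\,4.5^{K/2}$. For a fixed non-orthonormal factor, these hypotheses fail once $K$ is large. Theorem 3 applies for all $K$, although its error bound is weaker in its dependence on $p_k$.

The size of $\mathsf H$ is governed by squared coherences. Write a restricted Gram matrix as $I+X$, so that $\operatorname{tr}X=0$. The identity $(I+X)^{-1}=I-X+X(I+X)^{-1}X$ gives
$$\log\mathsf H\le\tfrac43\sum_k\mu_{s_k}(D_k^0)^2\le K/12.$$
In the example of Theorem 5, the error therefore tends to zero when $\lambda=o(1/(K\mathsf H))$. It stays bounded away from zero when $\mathsf H^{-\gamma}\le\lambda\le1$. The necessary and sufficient exponential rates agree within a factor of two.

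In both counterexamples, the descent direction moves only the factor that should be the identity matrix. The failure therefore persists when all other factors are known exactly.

### B. Proof Outline

For Theorem 3, we insert into (4) a vector that is linear in $\sigma$ and built from one-mode pieces.

**Lemma 5.** *Drop the mode index and write $t=s_k$. Suppose that $\delta_t(D^0)\le1/4$ and that (C2) and (C3) hold. Let $D$ be a dictionary with $\varepsilon=\|D-D^0\|_F\le1/(30\sqrt t)$, and put $\rho=\varepsilon/(p\sqrt t)$. For a uniformly random $J$ of size $t$, let $P_J$ project onto the range of $D_J$, and define*
$$U=D_J(D_J^\top D_J)^{-1},\qquad V=\frac{(I-P_J)D_J^0}{2\sqrt t\,\varepsilon}\quad(V=0\text{ if }\varepsilon=0).$$
*Then*
$$\tfrac1t\mathbb E\operatorname{tr}(U^\top D_J^0)\ge1-\tfrac\rho8,\qquad\tfrac1t\mathbb E\operatorname{tr}(V^\top D^0_J)\ge\tfrac{3\rho}8,$$
$$\tfrac1t\mathbb E\|U\|_F^2\le\mathsf he^\rho,\qquad\tfrac1t\mathbb E\|V\|_F^2\le\tfrac14.$$
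*Call $J$ good if $\max_i\|D^{0\top}_{J\setminus\{i\}}d_i^0\|_1\le1/4$. For good $J$ and $i\notin J$, both $\|U^\top d_i\|_1$ and $\|V^\top d_i\|_1$ are at most $1/2$.*

The counterexamples share one mechanism. The influence of a sample on $D_1$ is governed by the $\ell_1$ norm of its code, and the other modes can change that norm drastically.

Let $\mathcal L_0$ and $\mathcal L_1$ be admissible $\pm1$ laws on modes $2,\dots,K$. Draw $x^{(1)}$ with independent signs on $J_1$, and let $\mathcal E$ be the event $x^{(1)}=\pm(e_1+e_2)$. Draw $x'$ from $\mathcal L_1$ on $\mathcal E$ and from $\mathcal L_0$ otherwise. Set $x=x^{(1)}\otimes x'$ and $w=0$. This law is admissible, because the law of $x'$ is admissible for each value of $x^{(1)}$.

**Lemma 6.** *Under this law, $D$ is not a local minimum of $f_{\mathbb P}$ if $\|D_1-I\|_F\le0.15$ and*
$$\mathbb E[\|\hat z\|_1\mid\mathcal E]>3\cdot10^6\ \mathbb E[\|\hat z\|_1\mid\mathcal E^c].$$

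For such $D_1$, we also note that $1\le\|x^{(1)}\|_{D_1}\le17$.

*Proof of Theorem 3.* Let $\rho_k=\|D_k-D_k^0\|_F/(p_k\sqrt{s_k})$ and $R=\sum_k\rho_k$. When $R\le r$, Lemma 5 applies in every mode, since (C1) implies $\delta_{s_k}(D_k^0)\le1/4$. Every $J_k$ is good. Define
$$\mathcal U=\bigotimes_kU_k+\sum_kU_1\otimes\dots\otimes U_{k-1}\otimes V_k\otimes U_{k+1}\otimes\dots\otimes U_K.$$

If $i\in J_k$, then $U_k^\top d_{k,i}$ is a coordinate vector and $V_k^\top d_{k,i}=0$. So a column $d$ of $D$ whose index leaves $J_k$ in exactly $q$ modes satisfies
$$\|\mathcal U^\top d\|_1\le(1+q)2^{-q}\le1.$$
Thus $u=\mathcal U\sigma_J$ is feasible in (4). Admissibility gives
$$f_{\mathbb P}(D)\ge\lambda a\,\mathbb E\operatorname{tr}(\mathcal U^\top D_J^0)-\tfrac{\lambda^2}2\,\mathbb E\|\mathcal U\|_F^2.$$

The supports $J_k$ are independent, and the summands of $\mathcal U$ are orthogonal because $U_k^\top V_k=0$. Lemma 5 therefore yields
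$$\mathbb E\operatorname{tr}(\mathcal U^\top D_J^0)\ge s\Big(1-\frac R8\Big)\Big(1+\frac{3R}8\Big)\ge s\Big(1+\frac R5\Big),$$
$$\mathbb E\|\mathcal U\|_F^2\le s\,\mathsf He^R\Big(1+\frac K4\Big)\le2Ks\,\mathsf H.$$
Taking $z=x$ shows that $f_{\mathbb P}(D^0)\le\lambda as+\frac12\mathbb E\|w\|_2^2$. Hence
$$f_{\mathbb P}(D)-f_{\mathbb P}(D^0)\ge\frac{\lambda asR}5-\lambda^2Ks\,\mathsf H-\tfrac12\mathbb E\|w\|_2^2.\tag{5}$$
The right side is positive at $R=r$. The minimum of the continuous function $f_{\mathbb P}$ on $\{R\le r\}$ is therefore attained in the relatively open set $\{R<r\}$. ∎

*Proof of Theorem 4.* Take the two dictionaries of Theorem 2 with $t$ large. For the statement about $\Gamma$, take instead those of Theorem 1(b), with order greater than $1/\xi$ and $t$ large. In either case each factor recovers all $t$-sparse vectors.

Replace each factor by its direct sum with a large identity matrix. This preserves its RIP constant, $\Gamma$, $A_k$, $B_k$ and the failure of the product. It makes $p_k$ as large as we wish, which gives (i). Call the resulting factors $F_1,\dots,F_q$ and their product $F$.

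*Proof of (iii).* There is a sign tensor $\sigma^*$ on a block $J^*$ with $\|F\sigma^*\|_F<t^q$. Indeed, extend the sign pattern of the unrecovered tensor to its whole block. If equality held for that pattern, a dual solution would certify optimality of the unrecovered tensor too.

Consider two admissible laws on these $q$ modes. The first is a product of independent vectors with independent signs. The second multiplies that product entrywise by $\sigma^*$ whenever the support is $J^*$.

By (1), $\|Fx\|_F=t^q$ under the first law. Under the second it is at most $t^q$, and strictly smaller with positive probability. Since $F$ has full row rank, $\|Fx\|_{F'}$ is continuous in $F'$ near $F$. So there are $\varepsilon_0>0$ and $\vartheta<1$ with the following property. Whenever each factor of $F'$ is within $\varepsilon_0$ of that of $F$, the matrix $F'$ has full row rank, and the second mean of $\|Fx\|_{F'}$ is at most $\vartheta$ times the first.

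Set $D^0=I_{100}\otimes F^{\otimes n}$. Let $\mathcal L_1$ and $\mathcal L_0$ be products of $n$ independent draws from the first and second laws, respectively. By (1), throughout $\mathcal B(\varepsilon_0)$,
$$\mathbb E[\|y\|_D\mid\mathcal E^c]\le17\,\vartheta^n\,\mathbb E[\|y\|_D\mid\mathcal E].$$
Fix $n$ with $17\vartheta^n\le10^{-7}$. By (3) and compactness of $\mathcal B(\varepsilon_0)$,
$$0\le\|y\|_D-\|\hat z\|_1\le\|y-D\hat z\|_D=O(\lambda)$$
uniformly on that set. Also $\|y\|_D\ge\|y\|_2>0$ on $\mathcal E$. So Lemma 6 applies throughout $\mathcal B(\varepsilon_0)$ for all small $\lambda$.

*Proof of (ii).* Theorem 3 covers the identity factor. For a padded RIP factor with $p$ columns, repeat the proof of Theorem 3 with $K=1$. In this paragraph, constants may depend on $t$ but not on $p$.

A support containing at most one of the $2m$ original columns is good. The remaining supports have probability $O(p^{-2})$. On them, exact recovery supplies a dual vector $u$ for $D^0$ with $\langle u,y\rangle=\|x\|_1$ and $\|u\|_2\le C$. Using $u/(1+C\varepsilon)$ in (4) gives
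$$\mathbb E[f_y(D)\mid J]\ge\lambda at(1-C\varepsilon)-C^2\lambda^2.$$
The expression that this replaces is at most $\lambda at(1+3\varepsilon)$. Thus (5) becomes
$$f_{\mathbb P}(D)-f_{\mathbb P}(D^0)\ge\lambda at\,\varepsilon\Big(\frac1{5p\sqrt t}-\frac{C'}{p^2}\Big)-C''\lambda^2.$$
We choose the padding so that the bracket is positive. There is then a local minimum at distance $O(\lambda)$ for all small $\lambda$. ∎

*Proof of Theorem 5.* Put $G=\Phi^\top\Phi$ and $n=K-1$. Conditions (C1)–(C3) follow from $\mu_2(\Phi)=2\mu$, $\|\Phi\|_2^2\le3/2$ and $A_k\le100\mu$. Each restricted Gram matrix has eigenvalues $1\pm\mu$, which gives the value of $\mathsf H$.

Let $\eta=\operatorname{artanh}\mu$, so that $1\pm\mu=\sqrt{1-\mu^2}\,e^{\pm\eta}$. Write $\lambda=\mathsf H^{-1/2}e^{n\beta\eta}$. The assumed range of $\lambda$ is $\beta_0\le\beta\le\beta_1$, where
$$\beta_1=\eta^{-1}\log\cosh\eta\le\eta/2,\qquad\beta_0=(1-2\gamma)\beta_1>0.$$

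Set $\zeta=\beta_0^2/200$. By continuity, we can choose $\varepsilon_0$, independently of $n$, so that $\|D_k-\Phi\|_F\le\varepsilon_0$ implies
$$\|D_k^{-1}\Phi\|_{1\to1},\quad\|D_k^\top\Phi G^{-1}\|_{\infty\to\infty},\quad\|D_k^\top D_kG^{-1}\|_{\infty\to\infty}\ \le\ e^\zeta,$$
$$\chi^\top D_k^\top\Phi\chi\ge e^{-\zeta}\chi^\top G\chi\qquad\text{for all }\chi=e_i\pm e_j,\ i\ne j.$$
By (3), every sample then satisfies $\|\hat z\|_1\le17\cdot2^ne^{n\zeta}$.

Let $\mathcal L_0$ be a product of $n$ independent vectors with independent signs. Let $\mathcal L_1$ have $2^n$ independent signs. All estimates below hold for large $n$, uniformly in $\beta$ and in $D\in\mathcal B(\varepsilon_0)$.

*Product signs have small codes.* On $\mathcal E^c$,
$$\|D^\top y\|_\infty\le2e^{n\zeta}\,\mathsf H^{-1/2}e^{\eta S},$$
where $S$ is a sum of $n$ independent signs. By (3), $\hat z\ne0$ requires $S>n(\beta-2\zeta/\eta)$. Hoeffding's inequality and $\beta\le\eta/2$ give
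$$\mathbb E[\|\hat z\|_1\mid\mathcal E^c]\le17\cdot2^n\exp(-n\beta^2/2+2n\zeta).\tag{6}$$

*Independent signs have larger codes.* Condition on $\mathcal E$ and on the supports. The restricted Gram matrix of $\Phi^{\otimes n}$ has the orthonormal eigenvectors $\bigotimes_k(e_{i_k}\pm e_{j_k})/\sqrt2$. If the chosen signs sum to $n\alpha$, the eigenvalue is $g=\mathsf H^{-1/2}e^{n\alpha\eta}$.

Choose an attainable $\alpha\in[1.3\beta,1.31\beta]$. Let $\Pi$ project onto that eigenspace, and put $\delta=2^{-n}\operatorname{rank}\Pi$. The standard entropy bound for binomial coefficients gives
$$\delta\ge\frac1{n+1}\exp\Big(-\frac{n\alpha^2}{2(1-\alpha^2)}\Big).$$
Together with $\eta\ge2\beta$, this yields
$$\sqrt\delta\ge e^{-0.44n\beta^2},\qquad g\ge\lambda e^{0.6n\beta^2}.\tag{7}$$

Set $\psi=\Pi x'$ and $\phi=x^{(1)}\otimes\psi$. By (3),
$$\langle\phi,D^\top y\rangle-\lambda\|\phi\|_1\le\|D^\top D\phi\|_\infty\|\hat z\|_1.\tag{8}$$
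Each entry of $\psi$ on the support is a weighted sum of independent signs with variance $\delta$. Hence $\mathbb E\|\phi\|_1\le2^{n+1}\sqrt\delta$. Summing over the product eigenvectors, and using $x^{(1)\top}D_1^\top x^{(1)}\ge1$, gives
$$\mathbb E\langle\phi,D^\top y\rangle\ge e^{-n\zeta}g\,2^n\delta.$$

Every row of $G_{:,J_k}G_{J_k,J_k}^{-1}$ has $\ell_1$ norm $1$ or $2\mu/(1+\mu)$. So $\|G^{\otimes n}\psi\|_\infty\le g\|\psi\|_\infty$, and
$$\|D^\top D\phi\|_\infty\le2e^{n\zeta}g\|\psi\|_\infty.$$
By (7), the mean of the second term on the left of (8) is at most a quarter of the mean of the first. Thus
$$\mathbb E\big[\|\psi\|_\infty\|\hat z\|_1\big]\ge\tfrac38e^{-2n\zeta}2^n\delta.$$

The event $\|\psi\|_\infty>n\sqrt\delta$ has probability at most $2^{n+1}e^{-n^2/2}$. Its contribution is negligible, since $\|\psi\|_\infty\|\hat z\|_1\le C^n$. We conclude that
$$\mathbb E[\|\hat z\|_1\mid\mathcal E]\ge\frac{2^n}{4n}\exp(-0.44n\beta^2-2n\zeta).\tag{9}$$
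The ratio of (9) to (6) is at least $e^{0.04n\beta_0^2}/(68n)$, which tends to infinity. Lemma 6 completes the proof. ∎

## V. Conclusion

We determined the null-space exponent that coordinate dictionaries need for exact $\ell_1$ recovery at every tensor order. We also showed that the asymptotic identifiability result of [1] extends to all orders under mode-wise conditions. In such a theorem, coherence cannot be replaced by a small RIP constant, and the regularization parameter must in general decay exponentially with the order.

Several questions remain open. The critical RIP exponent is undetermined for $K\ge3$, and the exponents of $\mathsf H$ in Theorems 3 and 5 differ by a factor of two. Our identifiability counterexamples use very large orders and specially chosen admissible laws. We do not know whether the failure in Theorem 4 occurs at small orders or with independent signs.

## Appendix A

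*Proof of Lemma 1.* For $u\in\mathbb R^t$, let $\mathcal A(u)$ be the set of $\phi\in\mathbb R^n$ with $\langle\phi,z\rangle=\langle u,Tz\rangle$ for all $z\in Z$. It is a translate of $Z^\perp$. By the Hahn–Banach theorem, it contains a vector with $\|\phi\|_\infty\le\nu\|u\|_2$. Taking $u=e_j$ gives the rows needed in (i).

For (ii), let the $j$th row of $M'$ minimize $\sum_i\omega_i\phi_i^2$ over $\mathcal A(e_j)$. Minimizers are characterized by being orthogonal to $Z^\perp$ for the weighted form. This condition is linear, so $M'^\top u$ is a minimizer over $\mathcal A(u)$ for every $u$. Comparison with the Hahn–Banach vector gives
$$\sum_i\omega_i\langle u,m_i'\rangle^2\le\nu^2\|u\|_2^2\sum_i\omega_i.\qquad∎$$

*Proof of Lemma 2.* For any extensions $M'_k$, the operator $\bigotimes_k(M_k-M_k')$ annihilates $g$. Telescoping gives
$$\Big(\bigotimes_kM_k\Big)g=\sum_{k=1}^r\Big(\bigotimes_{l<k}(M_l-M_l')\otimes M_k'\otimes\bigotimes_{l>k}M_l\Big)g.$$
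We choose the $M_k'$ in order. For a multi-index $i$, put
$$\omega_k(i)=|g_i|\prod_{l<k}\|(M_l-M_l')e_{i_l}\|_2,\qquad N_k=\sum_i\omega_k(i).$$
Take $M_k'$ from Lemma 1(ii), with weights given by the marginal of $\omega_k$ on $i_k$.

Columns of $M_l$ have Euclidean norm at most $\tau=\nu\sqrt t$. Unfolded along mode $k$, the $k$th summand is therefore
$$\sum_i\omega_k(i)\,(M_k'e_{i_k})\,b_i^\top,\qquad\|b_i\|_2\le\tau^{r-k}.$$
This equals $XY^\top$, where $X$ and $Y$ have columns $\sqrt{\omega_k(i)}\,M'_ke_{i_k}$ and $\sqrt{\omega_k(i)}\,b_i$. Its Frobenius norm is at most $\|X\|_2\|Y\|_F\le\nu\tau^{r-k}N_k$.

Taking traces in Lemma 1(ii) and applying Cauchy–Schwarz gives $\sum_i\omega_k(i)\|M'_ke_{i_k}\|_2\le\tau N_k$. Hence $N_{k+1}\le2\tau N_k$, with $N_1=\|g\|_1$. The whole sum thus has Euclidean norm at most $2^r\nu\tau^{r-1}\|g\|_1$. It has $t^r$ entries, so multiplying by $t^{r/2}$ proves the claim. ∎

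*Proof of Lemma 3.* Take a matrix of full row rank with kernel $\mathcal N$, scaled so that its columns $\bar d_i$ have norm less than one. For each $i$, take the unit vertices $v_{i,1},\dots,v_{i,L_i}$ of a centered regular simplex in a new orthogonal space of dimension $L_i-1$. Use the columns
$$\bar d_i+\sqrt{1-\|\bar d_i\|_2^2}\ v_{i,l}.$$
They have unit norm and span the enlarged space. A combination of them vanishes exactly when its coefficients are constant on each group and the vector of group sums lies in $\mathcal N$. ∎

*Proof of Lemma 4.* (i) We use Kashin's theorem in the following form [13]. For an absolute $\kappa>0$, a uniformly random $2\ell$-dimensional subspace of $L_2([3\ell])$ satisfies $\|f\|_{L_1}\ge\kappa\|f\|_{L_2}$ throughout, with probability greater than $1/2$. A random orthogonal decomposition therefore works for $r=1$ with positive probability.

For $r>1$, write $g=g(\omega,\omega')$ with $\omega\in\Omega$. Induction and Minkowski's inequality give
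$$\|g\|_{L_1}\ge\kappa^{r-1}\mathbb E_\omega\|g(\omega,\cdot)\|_{L_2}\ge\kappa^{r-1}\big\|\mathbb E_\omega|g(\omega,\cdot)|\big\|_{L_2}\ge\kappa^r\|g\|_{L_2}.$$

(ii) Choose independent signs and put $q=\lceil\ell^{1-1/K}\rceil$. Apply Hoeffding's inequality and a union bound over supports and $1/4$-nets. With positive probability, every submatrix with at most $q$ columns has norm at most
$$C\Big(\sqrt\ell+\sqrt{q(1+K\log\ell)}\Big)\le C'K\sqrt\ell,$$
where we used $\log\ell\le K\ell^{1/K}$. Sort the entries of $b$ by magnitude and cut them into blocks of size $q$. The Euclidean norms of the blocks sum to at most $\|b\|_2+\|b\|_1/\sqrt q$, and $q^{-1/2}\le\theta$. ∎

## Appendix B

*Proof of Lemma 5.* The case $\varepsilon=0$ needs only the last paragraph, so assume $\varepsilon>0$. Put $\Delta=D^0-D$, $B=B_k$ and $A=A_k+2B\varepsilon$. Let $G,G^0$ be the Gram matrices of $D,D^0$, and let $H,H^0$ be the inverses of their restrictions to $J$. Then
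$$\|H\|_2,\|H^0\|_2\le\tfrac32,\qquad\|G-G^0\|_F\le2B\varepsilon,\qquad\|G-I\|_F\le A.$$
Conditions (C2) and (C3) give $(t/p)AB\le0.06/\sqrt t$.

We use two further facts. First, $\langle d_j,\Delta_j\rangle=-\|\Delta_j\|_2^2/2$. Second, for a fixed matrix $X$, the off-diagonal part of $X_{J,J}$ has mean squared Frobenius norm at most $(t/p)^2\|X\|_F^2$.

For the first estimate, write $\operatorname{tr}(U^\top D_J^0)=t+\operatorname{tr}(HD_J^\top\Delta_J)$. Separate the diagonal and off-diagonal entries, and use $\|H-I\|_F\le\frac32\|G_{J,J}-I\|_F$. Cauchy–Schwarz gives
$$\frac1t\big|\mathbb E\operatorname{tr}(HD_J^\top\Delta_J)\big|\le\frac\varepsilon p\Big(\frac34\varepsilon+\frac32\cdot\frac tpAB\Big)\le\frac\rho8.$$

For the second estimate,
$$\frac1t\mathbb E\|P_J\Delta_J\|_F^2\le\frac3{2t}\mathbb E\|D_J^\top\Delta_J\|_F^2\le\frac{3\varepsilon^2}{2p}\Big(\frac{\varepsilon^2}4+\frac18\Big)\le\frac{\varepsilon^2}{4p}.$$
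Since $(I-P_J)D_J^0=(I-P_J)\Delta_J$ and $\mathbb E\|\Delta_J\|_F^2=t\varepsilon^2/p$, the estimate follows. The same identity gives $\|V\|_F\le1/(2\sqrt t)$. This proves the fourth estimate and the bound on $\|V^\top d_i\|_1$.

For the third estimate, $\|U\|_F^2=\operatorname{tr}H$. The matrix $G^0-G$ has zero diagonal, so
$$\operatorname{tr}(H-H^0)=\operatorname{tr}\big((G^0-G)_{J,J}(H^0H-I)\big).$$
We have $H^0H-I=H^0(H-I)+(H^0-I)$, whose root mean square Frobenius norm is at most $\frac{15}4(t/p)A$. Therefore
$$\frac1t\mathbb E\operatorname{tr}H\le\mathsf h+\frac{15}2\cdot\frac\varepsilon p\cdot\frac tpAB\le\mathsf h+\rho\le\mathsf he^\rho.$$

Finally, for good $J$ and any $i$,
$$\|D_{J\setminus\{i\}}^\top d_i\|_1\le\tfrac14+\big(1+\sqrt{5/4}\big)\sqrt t\,\varepsilon\le\tfrac13.$$
A Neumann series gives $\|H\|_{1\to1}\le3/2$, and hence $\|U^\top d_i\|_1\le1/2$ for $i\notin J$. ∎

*Proof of Lemma 6.* Let $v=(e_1+e_2)/\sqrt2$. For $0<\tau\le1/2$, define
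$$M=I-\tau(I-vv^\top),\qquad N=\operatorname{diag}(\|Md_{1,j}\|_2),\qquad D_1^\tau=MD_1N^{-1}.$$
Then $D_1^\tau$ is a dictionary that tends to $D_1$ as $\tau\to0$. Since $\langle v,d_{1,j}\rangle^2\le(2^{-1/2}+0.15)^2\le3/4$, every diagonal entry of $N$ is at most $1-\tau/8$. Replace $D_1$ by $D_1^\tau$ and keep the other factors.

On $\mathcal E$, we have $(M\otimes I)y=y$. Use the code $(N\otimes I)\hat z$. The new residual is $M\otimes I$ applied to the old one, so it is no longer than the old one. Thus $f_y$ decreases by at least $\lambda\tau\|\hat z\|_1/8$.

On $\mathcal E^c$, use the code $((D_1^\tau)^{-1}D_1\otimes I)\hat z$, which leaves the residual unchanged. Since $\|D_1^{-1}\|_2\le1/0.85$,
$$\|(D_1^\tau)^{-1}D_1\|_{1\to1}\le1+\frac\tau{1-\tau}\|D_1^{-1}(I-vv^\top)D_1\|_{1\to1}\le1+30\tau.$$
So $f_y$ increases by at most $30\lambda\tau\|\hat z\|_1$.

Since $\mathbb P(\mathcal E)=1/9900$ and $30\cdot8\cdot9900<3\cdot10^6$, the function $f_{\mathbb P}$ strictly decreases for every such $\tau$. ∎
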